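# Two results on the curvature retained by self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex function can have a stable minimizer on a convex set because the curvature of the set outweighs the negative curvature of the function. We ask how much of this curvature a self-concordant barrier can retain in the limit along the central path, uniformly under small linear perturbations of the objective. For a spectrahedron in $\mathbb R^3$ we show that no barrier retains all of it, and that retaining the fraction $1-\epsilon$ requires a barrier parameter of order at least $\epsilon^{-1/2}$. Conversely, every convex body in $\mathbb R^n$ has a barrier that retains this fraction and whose parameter is polynomial in $n$ and $1/\epsilon$. For quadratic objectives this gives local self-concordance near every tilt-stable minimizer whose second order condition has relative margin $2\epsilon$. We do not claim that the barrier is efficiently computable.

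**Key words.** self-concordance, universal barrier, nonconvex quadratic semidefinite program, second order sufficient condition, tilt stability, Moreau envelope.

## 1 Introduction

The paper [5] of Garcés, Gomez Bofill and Jarre studies the subproblems of sequential semidefinite programming. Their feasible sets are convex, but their quadratic objectives in general are not, and convexifying them can destroy superlinear convergence [4]. By [5, Theorem 2], the logarithmic barrier function of such a subproblem is nevertheless self-concordant along the final part of the central path. The assumptions are a unique, strictly complementary multiplier and the second order condition of Shapiro [14]. The underlying reason is that the Hessian of $-\mu\log\det$ reproduces, as $\mu\to0$, the entire curvature term of that condition.

The last section of [5] contrasts this theorem with the universal barrier of [11], whose parameter depends only on the dimension. This suggests a question that we have not seen asked: *is there a universal barrier for nonconvex objectives?* In other words, does every convex body have a self-concordant barrier, chosen before the objective, that retains the curvature of the body?

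We call a barrier *$\epsilon$-faithful* if it asymptotically retains the fraction $1-\epsilon$ of every local lower bound on the curvature, uniformly under small linear perturbations of the objective. Section 3 gives the definition. Our answer has two parts.

- No barrier retains all the curvature of the spectrahedron $\{x_1^2\le 2x_3,\ |x_2|\le x_3\le1\}$. Every $\epsilon$-faithful barrier for this set has parameter at least $\epsilon^{-1/2}/3072$ (Theorem 1). In [5] the barrier is fixed, and only the constants deteriorate as the second order condition weakens. Here the barrier itself has to change if the barrier function is to be locally convex uniformly in the objective.
- Every convex body in $\mathbb R^n$ has, for $0<\epsilon\le1/2$, an $\epsilon$-faithful barrier with parameter at most $(2n/\epsilon)^C$, where $C$ is an absolute constant (Theorem 2). With these barriers, the local self-concordance of [5] extends to arbitrary convex bodies and to all tilt-stable minimizers with a prescribed margin (Theorem 3). We need no strict complementarity, uniqueness of multipliers, or regularity of the boundary.

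The closest other results concern the logarithmic barrier. Wright and Orban [15] and Okuno [12] establish a locally unique central path for degenerate nonlinear and semidefinite programs. They assume strict complementarity and a second order condition for *every* multiplier, and Section 4 shows that tilt stability alone does not suffice for this barrier. The optimal parameter bounds for the universal and entropic barriers [2, 9, 11] do not address nonconvex objectives, and by Theorem 1 these barriers do not retain all curvature. A different notion of nonconvex self-concordance is studied in [6].

Our construction uses several known tools. Smoothing the projection onto a convex cone by means of a barrier is due to Chua and Li [3], and averaging Moreau envelopes is the proximal average of [1]. The passage from local monotonicity to convexity of an envelope appears in [8]. Partitions of unity for slowly varying norms are classical [7, Section 1.4].

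## 2 Notation and Preliminaries

Throughout, $K\subset\mathbb R^n$ is a compact convex set with nonempty interior. We write $\sigma$ for its support function, $\Pi$ for the projection onto $K$, and $d(x)$ for the distance of $x\in K$ from the boundary. The Euclidean norm is $|\cdot|$. For a symmetric matrix $M$ we put $M[h]=h^TMh$, and $D^jF(x)[h]$ is the $j$-th derivative of $F$ in direction $h$. A *normal pair* $(x,y)$ consists of $x\in K$ and $y\in\mathbb R^n$ with $y^Tx=\sigma(y)$.

A *$\nu$-barrier*, $\nu\ge1$, is a convex function $F\in C^3(\operatorname{int}K)$ that tends to $+\infty$ at the boundary and satisfies
$$|D^3F(x)[h]|\le2\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\nu\,\|h\|_x,\qquad\text{where }\|h\|_x^2=D^2F(x)[h].$$
Its Hessian is positive definite. We use the following standard facts for $x\in\operatorname{int}K$; see [11, Chapter 2] or [10, Chapter 4].

**B1** If $r=\|x'-x\|_x<1$, then $x'$ lies in the domain and $(1-r)\|h\|_x\le\|h\|_{x'}\le\|h\|_x/(1-r)$. This does not use the bound on $DF$.

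**B2** $(\nabla F(x')-\nabla F(x))^T(x'-x)\ge\|x'-x\|_x-1$ for $x'\in\operatorname{int}K$.

**B3** $\nabla F(x)^T(x'-x)\le\nu$ and $F(\frac{x+x'}2)\le F(x)+\nu$ for $x'\in K$.

**B4** $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.

**Lemma 1** *Let $F$ be a $\nu$-barrier and $x\in\operatorname{int}K$.*

*(a) If $z\in K$, then $\|z-x\|_x\le4\nu+\nabla F(x)^T(x-z)$.*

*(b) If $x'\pm h\in K$, then $\|h\|_x\le4\nu+\nabla F(x)^T(x-x')$. In particular $\|h\|_x\le4\nu|h|/d(x)$ for all $h$, and the local norms of two $\nu$-barriers at the same point agree within a factor $4\nu$.*

*(c) The product $d(x)|\nabla F(x)|$ is bounded, and it is bounded away from zero near the boundary.*

**Proof:** (a) At the midpoint $z'$ of $x$ and $z$, B2 and B3 give
$$\tfrac12\|z-x\|_x-1\le\nabla F(z')^T(z-z')+\tfrac12\nabla F(x)^T(x-z)\le\nu+\tfrac12\nabla F(x)^T(x-z).$$

(b) Add (a) for $z=x'\pm h$. For the last two claims take $x'=x$ and use B1.

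(c) The upper bound follows from B3. Let $x_c$ minimize $F$ and put $R=\|x-x_c\|_x$. Since $x+(x-x_c)/R\in K$ and $d$ is concave, $d(x)\ge d(x_c)/(R+1)$. By B2, $\operatorname{diam}(K)|\nabla F(x)|\ge R-1\ge d(x_c)/d(x)-2$. ■

**Lemma 2** *There is a number $1\le\omega\le(2n)^{C}$, with $C$ absolute, such that the following holds.*

*(a) Let $\|\cdot\|_\xi$ be a continuous field of Euclidean norms satisfying B1 on an open set $\Omega\subset\mathbb R^n$. Then there is a function $\chi\ge0$ on $\Omega\times\Omega$, of class $C^3$ in the first variable, such that $\chi(\xi,\xi')=0$ for $\|\xi'-\xi\|_\xi\ge1/4$ and*
$$\int\chi(\xi,\xi')\,d\xi'=1,\qquad\int\big|D^j_\xi\chi(\xi,\xi')[k]\big|\,d\xi'\le\omega\|k\|_\xi^j\quad(j=1,2,3).$$

*(b) For $M\succ0$ there is a $C^3$ probability density $\rho_M$, depending continuously on $M$ and supported in $\{k:M[k]\le1\}$, with $\int|D^2\rho_M[k]|\le\omega M[k]$.*

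**Proof:** Put $\varrho=1/(8n)$ and
$$w(\xi,\xi')=\big(1-\|\xi-\xi'\|_{\xi'}^2/\varrho^2\big)_+^4,\qquad W(\xi)=\int w(\xi,\xi')\,d\xi'.$$
By B1, $w(\xi,\cdot)$ vanishes outside the $\|\cdot\|_\xi$-ball of radius $\varrho/(1-\varrho)$ about $\xi$. It is at least $\varrho^4$ on the ball of radius $\varrho(1-\varrho)^2$. The ratio of the two volumes is $(1-\varrho)^{-3n}\le2$. Moreover $|D^j_\xi w[k]|\le C\varrho^{-j}\|k\|_\xi^j$. Hence $\int|D^j_\xi w[k]|\,d\xi'\le2C\varrho^{-j-4}\|k\|_\xi^jW(\xi)$, and the quotient rule gives (a) for $\chi=w/W$.

For the constant norm $\|k\|^2=\varrho^2M[k]$ this function has the form $\rho_M(\xi-\xi')$, which gives (b). ■

## 3 Nonconvex problems on convex bodies

We consider the problem of minimizing a function $f\in C^2(\mathbb R^n)$ over $K$. A point $\bar x$ is stationary if $(\bar x,\bar y)$ is a normal pair for $\bar y=-\nabla f(\bar x)$.

### 3.1 Assumptions

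A symmetric, possibly indefinite matrix $B$ is a *curvature bound* at the normal pair $(\bar x,\bar y)$ if
$$(y-y')^T(x-x')\ge B[x-x']\tag{1}$$
for all normal pairs $(x,y)$ and $(x',y')$ near $(\bar x,\bar y)$. A stationary point has *margin* $\epsilon\in[0,1)$ if
$$\nabla^2f(\bar x)+(1-\epsilon)B\succ0\quad\text{for some curvature bound $B$ at }(\bar x,\bar y).\tag{2}$$

Margin $0$ means that the sum of $\nabla f$ and the normal cone mapping is locally strongly monotone. By [8, Proposition 2.9], this holds if and only if $\bar x$ is a tilt-stable local minimizer in the sense of [13]. That is, the local minimizer of $f(x)-v^Tx$ over $K$ is a single-valued Lipschitz function of $v$ near $0$, with value $\bar x$ at $0$.

Since (2) is strict, every tilt-stable minimizer has a positive margin. The left side of (1) is nonnegative, so margin $\epsilon$ implies every smaller margin.

### 3.2 Faithful barriers

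A barrier $F$ is *$\epsilon$-faithful* if, for every normal pair $(\bar x,\bar y)$, every curvature bound $B$ at this pair, and all sequences $x_j\in\operatorname{int}K$ and $0<\mu_j\to0$,
$$(x_j,\mu_j\nabla F(x_j))\to(\bar x,\bar y)\quad\Longrightarrow\quad\mu_j\nabla^2F(x_j)\succeq(1-\epsilon)B-o(1)I.\tag{3}$$
This property does not refer to an objective, and it is unchanged when $F$ is multiplied by a positive number.

**Remark 1** Property (3) is necessary for local convexity that is stable under linear perturbations. Suppose that it fails. Then $\mu_j\nabla^2F(x_j)-(1-\epsilon)B$ has an eigenvalue below some $-2\eta<0$ along a subsequence. Let $f$ be quadratic with $\nabla f(\bar x)=-\bar y$ and $\nabla^2f=\eta I-(1-\epsilon)B$. Then $\bar x$ has margin $\epsilon$. For suitable $v_j\to0$, the point $x_j$ is stationary for $f(x)-v_j^Tx+\mu_jF(x)$, and the Hessian of this function at $x_j$ has a negative eigenvalue.

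**Remark 2** These definitions extend the setting of [5]. Let $K=\{x:S(x)\succeq0\}$ with $S$ affine and strictly feasible, and suppose that the multiplier $\bar Y$ is unique and strictly complementary. Write $\bullet$ for the trace inner product, and put $\Delta=DS[h]$, $U=S(\bar x)+\tau I$ and $B_\tau[h]=2\bar Y\bullet\Delta U^{-1}\Delta$ for $\tau>0$. Nearby normal pairs have multipliers $Y,Y'$ close to $\bar Y$. Since $0\preceq S\preceq U$ implies $SU^{-1}S\preceq S$, we obtain for $h=x-x'$
$$(y-y')^Th=Y\bullet S(x')+Y'\bullet S(x)\ge(Y+Y')\bullet\Delta U^{-1}\Delta .$$
Thus $B_\tau-\tau I$ is a curvature bound. As $\tau\downarrow0$, $B_\tau[h]$ increases to the curvature term $\mathcal H[h]$ of [5, 14] on the critical subspace, and to $+\infty$ elsewhere. By compactness of the unit sphere, positivity of $\nabla^2f(\bar x)+(1-\epsilon)\mathcal H$ on that subspace implies (2). This is the strict form of [5, (35)].

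For these bounds $F=-\log\det S$ satisfies (3) without loss. Indeed $\mu_jS(x_j)^{-1}\to\bar Y$, and with $V=(S+\tau I)^{-1}\preceq S^{-1}$ we have
$$D^2F[h]\ge2S^{-1}\bullet\Delta V\Delta-V\bullet\Delta V\Delta.$$

## 4 Lower bound

Let us consider the spectrahedron
$$K_0=\{x\in\mathbb R^3:\ x_1^2\le2x_3,\ |x_2|\le x_3\le1\}.$$
If $y=(\alpha,\beta,-\gamma)$, $m=\gamma-|\beta|>0$ and $|\alpha|\le m$, then $\sigma(y)=\alpha^2/(2m)$. For $x\in K_0$ it follows that
$$\sigma(y)-y^Tx\ \ge\ \frac{\alpha^2}{2m}-\alpha x_1+mx_3\ \ge\ \frac m2\Big(x_1-\frac\alpha m\Big)^2.\tag{4}$$
Hence a normal pair $(x,y)$ has $x_1=\alpha/m$, and two such pairs satisfy $(y-y')^T(x-x')\ge\frac{m+m'}2(x_1-x_1')^2$. For $|\beta|<1$ and $\lambda<1-|\beta|$ we conclude that
$$\operatorname{Diag}(\lambda,0,0)\text{ is a curvature bound at }\big(0,(0,\beta,-1)\big).\tag{5}$$

The logarithmic barrier
$$F(x)=-\log(2x_3-x_1^2)-\log(x_3^2-x_2^2)-\log(1-x_3)$$
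loses much of this curvature. For $f=x_3+x_2^2+x_3^2-x_1^2/4$, the origin has every margin below $1/2$. Yet $f+\mu F$ has stationary points $(0,0,x_3)$ with $\mu/x_3\to1/3$. They are saddle points for small $\mu$, since the second derivative with respect to $x_1$ is $\mu/x_3-1/2$. The next theorem shows that some loss occurs for every barrier.

**Theorem 1** *If a $\nu$-barrier for $K_0$ is $\epsilon$-faithful, $0\le\epsilon<1$, then $\nu\sqrt\epsilon\ge1/3072$. In particular, $K_0$ has no $0$-faithful barrier.*

**Proof:** We may assume $\epsilon\le1/2$. The conjugate $F^*$ is finite and smooth, with $\nabla^2F^*(\theta)=\nabla^2F(x)^{-1}$ at $x=\nabla F^*(\theta)$. By B3,
$$0\le\sigma(\theta)-\theta^T\nabla F^*(\theta)\le\nu.\tag{6}$$
The idea is that $F^*$ must smooth the kink of $\sigma$ at $\beta=0$, while (3) leaves it little room to deviate from $\sigma$ in the variable $\alpha$.

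For $|\beta|\le1/2$ put
$$\theta_j(\alpha,\beta)=(2^j\alpha,\,4^j\beta,\,-4^j),\qquad\Phi_j=F^*\circ\theta_j,\qquad m=1-|\beta|.$$
All estimates below hold for large $j$, uniformly for bounded $\alpha$. In particular $\sigma(\theta_j)=\alpha^2/(2m)$.

*Second derivatives.* Let $x=\nabla F^*(\theta_j)$, $u=2^jx_1$ and $w=4^jx_3$. By (4) and (6), $\alpha^2/(2m)-\alpha u+mw\le\nu$. Since $u^2\le2w$, we have $\alpha u\le\alpha^2/m+mw/2$. Therefore $w\le4(\nu+\alpha^2)$, and $x\to0$.

If $\|h\|_x\le1$, then $x\pm h\in K_0$, so that $|h_2|,|h_3|\le x_3=4^{-j}w$. Along any convergent sequence $(\alpha_j,\beta_j)$ we may apply (3) and (5) with $\mu_j=4^{-j}$. The contributions of $h_2$ and $h_3$ are negligible, and we get $4^jh_1^2\le1/((1-\epsilon)m)+o(1)$. The $i$-th diagonal entry of $\nabla^2F(x)^{-1}$ is $\max\{h_i^2:\|h\|_x\le1\}$. Consequently
$$\partial_\alpha^2\Phi_j\le\frac1{(1-\epsilon)m}+o(1),\qquad0\le\partial_\beta^2\Phi_j\le16(\nu+\alpha^2)^2.\tag{7}$$

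*A concave function.* Put $g=F^*-\sigma$ and
$$\begin{aligned}\Gamma_j(\alpha,\beta)&=g(\theta_j(\alpha,\beta))+g(\theta_j(-\alpha,\beta))-2g(\theta_j(0,\beta))\\&=\Phi_j(\alpha,\beta)+\Phi_j(-\alpha,\beta)-2\Phi_j(0,\beta)-\frac{\alpha^2}{1-|\beta|}.\end{aligned}$$
This function is even in $\alpha$ and vanishes at $\alpha=0$. By (7), $\partial_\alpha^2\Gamma_j\le8\epsilon+o(1)$. Together with the convexity of $\Phi_j$ this gives
$$-2\alpha^2\le\Gamma_j(\alpha,\beta)\le4\epsilon\alpha^2+o(1).$$
Set $b=1/(128\nu)$. A finite lower limit of concave functions is concave, so
$$\Gamma(\alpha)=\liminf_{j\to\infty}\big[\Gamma_j(\alpha,b)+\Gamma_j(\alpha,-b)\big]-8\epsilon\alpha^2$$
is finite and concave, with $\Gamma(0)=0$. The second part of (7) yields
$$\Gamma_j(\sqrt\nu,b)+\Gamma_j(\sqrt\nu,-b)-2\Gamma_j(\sqrt\nu,0)\le128\nu^2b^2-2\nu b=-\tfrac1{128}.$$
As $2\Gamma_j(\sqrt\nu,0)\le8\epsilon\nu+o(1)$, we obtain $\Gamma(\sqrt\nu)\le-1/128$. Concavity now implies
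$$\Gamma(2\alpha)-\Gamma(\alpha)\le-\frac{\alpha}{128\sqrt\nu}\qquad\text{for }\alpha\ge\sqrt\nu.\tag{8}$$

*Doubling.* By (6), the derivative of $\lambda\mapsto g(\lambda\theta)$ lies in $[-\nu/\lambda,0]$. Hence $-\nu\log4\le g(4\theta)-g(\theta)\le0$. Since $\theta_{j+1}(2\alpha,\beta)=4\theta_j(\alpha,\beta)$, we have $\Gamma_{j+1}(2\alpha,\beta)\ge\Gamma_j(\alpha,\beta)-2\nu\log4$. Thus
$$\Gamma(2\alpha)-\Gamma(\alpha)\ge-6\nu-24\epsilon\alpha^2.\tag{9}$$
For $\alpha=1536\,\nu^{3/2}$, inequalities (8) and (9) give $6\nu\le24\cdot1536^2\,\epsilon\nu^3$, which is the claim. ■

## 5 Construction of faithful barriers

**Theorem 2** *There is an absolute constant $C$ with the following property. If the convex body $K\subset\mathbb R^n$ has a $\nu_0$-barrier $F_0$ and $0<\epsilon\le1/2$, then $K$ has an $\epsilon$-faithful barrier with parameter at most $(2n\nu_0/\epsilon)^C$.*

Every convex body has an $n$-barrier [9], so the parameter can be bounded in terms of $n$ and $\epsilon$ alone.

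The proof takes up Sections 5.1 to 5.3. There, $p$ denotes a quantity bounded by $(2n\nu_0/\epsilon)^C$ for an absolute $C$. It may change from one occurrence to the next, but it depends only on $n$, $\nu_0$ and $\epsilon$.

We recover the lost curvature by averaging. Since (1) is local in both $x$ and $y$, an average must combine only pairs that are close in both variables. We therefore average Moreau envelopes, whose argument controls the point and the gradient together.

### 5.1 Envelope calculus

Fix $t>0$. A closed convex function $G$ and its envelope $e_G$ are related by
$$e_G(\zeta)=\min_x\Big\{G(x)+\frac{|x-\zeta|^2}{2t}\Big\},\qquad G(x)=\sup_\zeta\Big\{e_G(\zeta)-\frac{|x-\zeta|^2}{2t}\Big\}.\tag{10}$$
Thus two functions differ by at most a given constant if and only if their envelopes do.

Suppose that $G\in C^3(\operatorname{int}K)$ has a positive definite Hessian and tends to $+\infty$ at the boundary. Let $x_G(\zeta)$ be the minimizer in (10), and put $H=\nabla^2G(x_G)$. Then
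$$\nabla e_G=\nabla G(x_G)=(\zeta-x_G)/t,\qquad Dx_G=(I+tH)^{-1}.$$
We write
$$P=\nabla^2e_G=H(I+tH)^{-1},\qquad N=P-tP^2,$$
so that $0\prec N\preceq P\preceq H$. For $h=(I+tH)^{-1}k$, direct calculation gives
$$N[k]=H[h],\qquad D^3e_G[k]=D^3G[h],\tag{11}$$
$$N^{-1}=H^{-1}+2tI+t^2H=P^{-1}+t(I-tP)^{-1}.\tag{12}$$

**Lemma 3** *Let $G=aF$ and $G'=a'F'$, where $F,F'$ are $\nu$-barriers and $0<a'\le a$. Let $N,N'$ be the associated matrices at $\zeta$, and put $\|k\|_\zeta^2=N[k]/a$.*

*(a) The norms $\|\cdot\|_\zeta$ satisfy B1 on $\mathbb R^n$.*

*(b) $|x_G(\zeta)-\Pi\zeta|^2\le ta\nu$.*

*(c) $N\preceq\Lambda N'$ and $N'\preceq\Lambda N$, where $\Lambda=25\nu^2a/a'$.*

*(d) $|D(e_G-e_{G'})(\zeta)[k]|\le7a\nu\|k\|_\zeta$.*

**Proof:** (a) Along the line $\zeta+\tau k$, B4 and (11) give $\pm\dot H\preceq2\|k\|H$, with the norm taken at the moving point. By (12) the same inequality holds for $N^{-1}$, and hence for $N$. Thus $|\frac d{d\tau}\log\|k'\||\le\|k\|$ for all $k'\ne0$. The choice $k'=k$ gives $\|k\|_{\zeta+\tau k}\le r/(1-\tau r)$, where $r=\|k\|_\zeta$. A second integration proves the claim.

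(b) Write $x=x_G(\zeta)$ and $\theta=(\zeta-x)/t$. The projection inequality and B3 give $|x-\Pi\zeta|^2/t\le\theta^T(\Pi\zeta-x)\le a\nu$.

(c) Define $x',\theta',H'$ in the same way for $G'$. Then $\theta-\theta'=(x'-x)/t$, so by B3
$$-a'\nu\le\theta'^T(x'-x)\le\theta^T(x'-x)\le a\nu.\tag{13}$$
Apply Lemma 1(b) to $F$ and the unit Dikin ellipsoid of $F'$ at $x'$, and then with the roles exchanged. This yields
$$\nabla^2F(x)\preceq25\nu^2\nabla^2F'(x'),\qquad\nabla^2F'(x')\preceq25\nu^2(a/a')^2\nabla^2F(x).$$
So $H$ and $H'$ agree within the factor $\Lambda$, and by (12) so do $N$ and $N'$.

(d) If $\|h\|_x\le1$, then $x\pm h\in K$, and B3 and (13) give $|\theta^Th|\le a\nu$ and $|\theta'^Th|\le2a\nu$. Also $|x-x'|^2/t\le2a\nu$ by (13), and $\|x-x'\|_x\le5\nu$ by Lemma 1(a). From (12),
$$N^{-1}[\theta-\theta']=H^{-1}[\theta-\theta']+\tfrac2t|x-x'|^2+H[x-x']\le(9+4+25)a\nu^2.$$
The Cauchy–Schwarz inequality completes the proof. ■

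For $a>0$ let $e_a,P_a,N_a$ belong to $aF_0$, and let $e_0=\operatorname{dist}(\cdot,K)^2/(2t)=\lim_{a\downarrow0}e_a$. We have $\partial_ae_a=F_0(x_{aF_0})$, and
$$\partial_a^2e_a=-\nabla F_0^T(I/t+a\nabla^2F_0)^{-1}\nabla F_0\in[-\nu_0/a,0].$$
With $u(\zeta)=F_0(x_{F_0}(\zeta))$ it follows that
$$|e_a-e_0-au|\le\nu_0\int_0^a|\log\tau|\,d\tau,\qquad|Du[k]|^2\le\nu_0N_1[k].\tag{14}$$

We now fix the constants of the construction:
$$\kappa=\frac\epsilon2,\qquad L=\Big(\frac{36\,\omega\nu_0}\kappa\Big)^2,\qquad r=\frac\kappa{150\,\nu_0\sqrt L},\qquad s=\Big(\frac{\kappa r^2}{12\,\omega\nu_0}\Big)^2.\tag{15}$$
Put $c=\kappa L+\kappa+(1-2\kappa)s\ge1$ and $F_1=cF_0$. The numbers $L$, $1/r$, $1/s$ and $c$ are at most $p$, and $F_1$ is a $c\nu_0$-barrier. For $A\ge1$, call $G\in C^3(\operatorname{int}K)$ *$A$-tame* if
$$\nabla^2G\succ0,\qquad|G-F_1|\le A,\qquad|D^3G[h]|\le2A\,(D^2G[h])^{3/2}.$$

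**Lemma 4** *(a) If $G$ is $A$-tame, then $A^2G$ is a barrier with parameter $4A^4(2A+c\nu_0)^2$.*

*(b) Let $e\in C^3(\mathbb R^n)$, $P=\nabla^2e$ and $N=P-tP^2$. If $0\prec P\prec I/t$, $|e-e_c|\le A$ and $|D^3e[k]|\le2A\,N[k]^{3/2}$, then $e$ is the envelope of an $A$-tame function.*

**Proof:** (a) The function $\tilde G=A^2G$ is self-concordant and tends to $+\infty$ at the boundary. If $D^2\tilde G(x)[h]\le1$, then $x+h\in K$ by B1. Using B3 for $F_1$,
$$\tfrac12D\tilde G(x)[h]\le\tilde G(x+h/2)-\tilde G(x)\le A^2(2A+c\nu_0).$$

(b) The function $v=|\cdot|^2/2-te$ has a positive definite Hessian. Define $G$ from $e$ by the second formula in (10), that is, $G=(v^*-|\cdot|^2/2)/t$. Then $F_1-A\le G\le F_1+A$, so $v^*$ has domain $\operatorname{int}K$, and $\nabla v$ is a diffeomorphism onto this set. Hence $G$ is $C^3$, with $\nabla^2G=P(I-tP)^{-1}\succ0$. Since $v^{**}=v$ we have $e_G=e$, and (11) gives the bound on $D^3G$. ■

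### 5.2 One range of values of $\mu$

In the next two lemmas, $B$ is a curvature bound at $(\bar x,\bar y)$, and the indices of sequences are omitted. The functions constructed do not depend on $B$ or on $(\bar x,\bar y)$.

**Lemma 5** *There are $p$-tame functions $G_t$, $t>0$, such that $\mu\nabla^2G_t(x)\succeq(1-\epsilon)B-o(1)I$ along all sequences with*
$$t/\mu\to0,\qquad\mu/t^{2/3}\to0,\qquad(x,\mu\nabla G_t(x))\to(\bar x,\bar y).\tag{16}$$

**Proof:** *Definition of the envelope.* Put $\ell=t^{1/3}$ and $\|k\|_a^2=N_a[k]/a$. Matrices and norms are taken at $\zeta$ unless another point is indicated. Let $\chi$ be given by Lemma 2(a) for the norms $\|\cdot\|_L$. Let $\rho_{\zeta'}$ be the density of Lemma 2(b) for
$$M=r^{-2}N_L(\zeta')+\ell^{-2}I.$$
For a scalar or matrix function $\psi$, define the average
$$\langle\psi\rangle(\zeta)=\int\chi(\zeta,\zeta')\,(\psi*\rho_{\zeta'})(\zeta)\,d\zeta'.$$
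On the support of $\chi$, the matrices $N_L(\zeta)$ and $N_L(\zeta')$ agree within a factor $2$. By Lemma 3(c) and (15), the average therefore involves only points $\zeta+k'$ with
$$\|k'\|_1\le\sqrt{50L}\,\nu_0r\le\kappa/20\le1/80,\qquad|k'|\le\ell.\tag{17}$$
With $\varphi=e_s-e_1$ we set
$$e=\kappa e_L+(1-\kappa)e_1+(1-2\kappa)\langle\varphi\rangle.$$

*The Hessian.* At the points (17), Lemma 3(a) and (d) give
$$|D\varphi(\zeta+k')[k]|\le8\nu_0\|k\|_1,\qquad|\varphi(\zeta+k')-\varphi(\zeta)|\le\nu_0.\tag{18}$$
The derivatives of $\chi$ have integral zero, so
$$D^2\langle\varphi\rangle[k]=\langle P_s-P_1\rangle[k]+2\!\int\! D\chi[k]\,D(\varphi*\rho_{\zeta'})[k]\,d\zeta'+\!\int\! D^2\chi[k]\,\big(\varphi*\rho_{\zeta'}-\varphi(\zeta)\big)\,d\zeta'.$$
The last two terms together are bounded in absolute value by
$$16\omega\nu_0\|k\|_L\|k\|_1+\omega\nu_0\|k\|_L^2\le\frac{9\omega\nu_0}{\sqrt L}(N_1+N_L)[k]=\frac\kappa4(N_1+N_L)[k].$$
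By (11), B4 and (17), we also have $\pm(\langle P_1\rangle-P_1)\preceq\frac\kappa4N_1$. Hence $P:=\nabla^2e=\bar P+E$, where
$$\bar P=\kappa P_L+\kappa P_1+(1-2\kappa)\langle P_s\rangle,\qquad\pm E\preceq\frac\kappa2(N_1+N_L).\tag{19}$$

The matrix $\bar P$ is an average of matrices strictly between $0$ and $I/t$. The map $X\mapsto X-tX^2$ is matrix concave, so $\bar N:=\bar P-t\bar P^2\succeq\kappa(N_1+N_L)$. Thus $\pm E\preceq\bar N/2$, which gives $P\succeq\bar P/2$ and $I-tP\succeq(I-t\bar P)/2$. By the last expression in (12),
$$0\prec P\prec I/t,\qquad N:=P-tP^2\succeq\tfrac12\bar N\succeq\tfrac\kappa2N_1.\tag{20}$$

*Tameness.* For $a\in\{s,1,L\}$, (11) and Lemma 3(c) give
$$|D^3e_a[k]|\le2a^{-1/2}N_a[k]^{3/2}\le p\|k\|_1^3.$$
So the first and third derivatives of $\varphi$ are bounded by $p$ in the norm $\|\cdot\|_1$. By Taylor's formula on a ball of radius $1/2$, so is the second. Also $\|k\|_L\le5\nu_0\|k\|_1$. The product rule, (18) and (20) now yield
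$$|D^3e[k]|\le p\|k\|_1^3\le pN[k]^{3/2}.$$
By (18), $e$ is within $\nu_0$ of $\kappa e_L+\kappa e_1+(1-2\kappa)e_s$. By (14), this combination and $e_c$ are both within $p$ of $e_0+cu$. Lemma 4(b) shows that $e$ is the envelope of a $p$-tame function $G_t$.

*Comparison with $e_0$.* At the points (17), relation (14) gives
$$|(e_s-e_0)(\zeta+k')-su(\zeta)|\le\nu_0s(1-\log s)+\nu_0s\le3\nu_0\sqrt s.$$
We move both derivatives onto the density. Lemma 2(b) and (15) give
$$\pm\nabla^2\big((e_s-e_0)*\rho_{\zeta'}\big)(\zeta)\preceq3\omega\nu_0\sqrt s\,\big(2r^{-2}N_L+\ell^{-2}I\big)\preceq\tfrac\kappa2N_L+\ell^{-2}I.$$
Since $P_a\succeq N_a$, (19) implies $P\succeq\frac\kappa2N_L+(1-2\kappa)\langle P_s\rangle$. Therefore
$$P(\zeta)\succeq(1-\epsilon)\int\chi(\zeta,\zeta')\,\nabla^2(e_0*\rho_{\zeta'})(\zeta)\,d\zeta'-\ell^{-2}I.\tag{21}$$

*The limit.* Take sequences satisfying (16), which force $t\to0$, and put $\zeta=x+t\nabla G_t(x)$. For $|\zeta''-\zeta|\le2\ell$ consider the normal pair
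$$x''=\Pi\zeta'',\qquad y''=\mu\nabla e_0(\zeta'')=\mu(\zeta''-x'')/t.$$
By Lemmas 3(b) and 4(a),
$$|x''-x|\le2\ell+p\sqrt t\to0,\qquad|y''-\mu\nabla G_t(x)|\le\mu(4\ell+p\sqrt t)/t\to0.$$
So (1) eventually applies to any two of these pairs. Their differences satisfy $\Delta\zeta=\Delta x+\vartheta\Delta y$ with $\vartheta=t/\mu$. Once $\vartheta\|B\|\le1/2$, we get
$$\Delta y^T\Delta\zeta\ge B[\Delta\zeta-\vartheta\Delta y]+\vartheta|\Delta y|^2\ge B[\Delta\zeta]-2\vartheta\|B\|^2|\Delta\zeta|^2.$$
Thus $\mu e_0-\frac12Q[\,\cdot\,]$ is convex on the ball of radius $2\ell$ about $\zeta$, where $Q=B-2\vartheta\|B\|^2I$. By (17) and (21),
$$\mu\nabla^2G_t(x)\succeq\mu P(\zeta)\succeq(1-\epsilon)Q-\mu t^{-2/3}I=(1-\epsilon)B-o(1)I.\qquad■$$

### 5.3 Joining the ranges

We first connect the functions $G_t$ by a slowly varying family. Put $q=1.1$.

**Lemma 6** *There are $p$-tame functions $G^\tau$, $\tau\ge0$, with $|G^\tau-G^{\tau'}|\le p|\tau-\tau'|$, such that $\mu\nabla^2G^\tau(x)\succeq(1-\epsilon)B-o(1)I$ along all sequences with*
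$$\tau\to\infty,\qquad\log(1/\mu)=q^\tau+O(1),\qquad(x,\mu\nabla G^\tau(x))\to(\bar x,\bar y).$$

**Proof:** Let $t_i=\exp(-q^{i+2})$ for $i=0,1,2,\dots$, and write $\tau=i+\lambda$ with $\lambda\in[0,1]$. Let $e'$ and $e''$ be the envelopes of $G_{t_i}$ and $G_{t_{i+1}}$, both taken with $t=t_i$. Put $e=(1-\lambda)e'+\lambda e''$.

By matrix concavity, the associated matrices satisfy $N\succeq(1-\lambda)N'+\lambda N''$. By Lemmas 3(c) and 4(a), $N'$ and $N''$ agree within a factor $p$, so both are at most $pN$. Hence Lemma 4(b) applies, and $e$ is the envelope of a $p$-tame function $G^\tau$. The definitions agree at integers, where $G^i=G_{t_i}$. The Lipschitz bound follows from (10) and $|e'-e''|\le p$.

Now take sequences as in the statement. We have $q^i\le q^\tau\le q^{i+1}$ and $\frac23q^3<1$. Therefore $t_i/\mu\to0$ and $\mu/t_{i+1}^{2/3}\to0$, so the first two conditions in (16) hold for both $t_i$ and $t_{i+1}$.

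Put $\zeta=x+t_i\nabla G^\tau(x)$. By Lemma 3(b), the minimizers defining $e'(\zeta)$ and $e''(\zeta)$ are within $p\sqrt{t_i}$ of $x$. The corresponding gradients are then within $p/\sqrt{t_i}=o(1/\mu)$ of $\nabla G^\tau(x)$. So Lemma 5 applies at both points, and each of the two Hessians $H$ satisfies $\mu H\succeq Q:=(1-\epsilon)B-o(1)I$. With $\vartheta=t_i/\mu\to0$, monotonicity of the matrix inverse gives
$$\mu H(I+t_iH)^{-1}\succeq Q(I+\vartheta Q)^{-1}\succeq Q-o(1)I.$$
Averaging the two inequalities, we obtain $\mu\nabla^2G^\tau(x)\succeq\mu\nabla^2e(\zeta)\succeq(1-\epsilon)B-o(1)I$. ■

**Proof of Theorem 2:** Let $\|\cdot\|_x$ be the local norm of $F_1$, and let $\chi$ be given by Lemma 2(a) for these norms. By Lemmas 1(b) and 4(a), the Hessian of each $G^\tau$ agrees with that of $F_1$ within a factor $p$. In particular $|D^3G^\tau(x)[h]|\le p\|h\|_x^3$. For a number $R\ge1$ to be chosen, define
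$$\tau(x)=\log_q\max\{R,\log(1/d(x))\},\qquad F(x)=\int\chi(x,x')\,G^{\tau(x')}(x)\,dx'.$$
By dominated convergence $F$ is $C^3$, and $|F-F_1|\le p$.

Fix $x$, and put $\tau=\tau(x)$ and $\eta=q^{-\tau/3}\le R^{-1/3}$. If $\|x'-x\|_x\le1/4$, then $x\pm4(x'-x)\in K$, and the concavity of $d$ gives $\frac34\le d(x')/d(x)\le\frac54$. Hence $|\tau(x')-\tau|\le Cq^{-\tau}$, and $\psi=G^{\tau(x')}-G^\tau$ satisfies $|\psi|\le p\eta^3$. For $\|h\|_x=1$, Taylor's formula with the steps $\pm\eta h/2$ shows that $|D\psi(x)[h]|$ and $|D^2\psi(x)[h]|$ are at most $p\eta$.

With $\tau$ held fixed we have $F-G^\tau=\int\chi\,\psi\,dx'$. The product rule therefore gives
$$|D^j(F-G^\tau)(x)[h]|\le p\eta\|h\|_x^j\quad(j=1,2),\qquad|D^3F(x)[h]|\le p\|h\|_x^3,\tag{22}$$
with $p$ independent of $R$. In particular
$$\nabla^2F(x)\succeq(1-p\eta)\nabla^2G^\tau(x).\tag{23}$$
Choose $R$ so large that $p\eta\le1/2$. Then $F$ is $p$-tame, and by Lemma 4(a) a multiple of $F$ is a barrier with parameter at most $p$.

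It remains to verify (3). If $\bar y=0$, then (1) for pairs $(x,0)$ and $(x',0)$ shows that $B\preceq0$, and there is nothing to prove.

Let $(x,\mu\nabla F(x))\to(\bar x,\bar y)$ with $\mu\to0$ and $\bar y\ne0$. Then $x$ approaches the boundary, and by Lemma 1(c) the ratio $d(x)/\mu$ stays between two positive constants. Hence $\tau\to\infty$, $\eta\to0$ and $\log(1/\mu)=q^\tau+O(1)$. By (22) and Lemma 1(b),
$$\mu|\nabla F(x)-\nabla G^\tau(x)|\le p\eta\mu/d(x)\to0.$$
Lemma 6 and (23) now give (3). ■

### 5.4 Local self-concordance

We return to the problem of Section 3. Inequality (24) below corresponds to [5, (40)], and part (c) corresponds to [5, Theorem 2].

**Theorem 3** *Let $0<\epsilon<1/2$, let $F$ be an $\epsilon$-faithful $\nu$-barrier for $K$, and let $\bar x$ be a stationary point of $f\in C^2$ with margin $2\epsilon$.*

*(a) There is $\eta>0$ such that*
$$\nabla^2f(x)+(1-\epsilon)\mu\nabla^2F(x)\succeq\eta I\tag{24}$$
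*whenever $0<\mu<\eta$, $|x-\bar x|<\eta$ and $|\nabla f(x)+\mu\nabla F(x)|<\eta$.*

*(b) There is a neighborhood of $\bar x$ in which $f(x)-v^Tx+\mu F(x)$ has exactly one stationary point for all sufficiently small $\mu>0$ and $|v|$. This point is a strict local minimizer, and it tends to $\bar x$ as $(\mu,v)\to0$.*

*(c) Let $f$ be quadratic and $\Psi(x_0,x)=-\log(x_0-f(x))+F(x)$. For $(x,\mu)$ as in (a) and $x_0=f(x)+\mu$, the derivatives in every direction satisfy*
$$|D^3\Psi|\le7\epsilon^{-3/2}(D^2\Psi)^{3/2},\qquad(D\Psi)^2\le(1+\nu/\epsilon)\,D^2\Psi.$$

**Proof:** (a) Let $B$ be a curvature bound with $\nabla^2f(\bar x)+(1-2\epsilon)B\succ0$. Consider any sequence along which the three quantities in (a) tend to zero. Since $(1-\epsilon)^2\ge1-2\epsilon$, property (3) gives
$$(1-\epsilon)\mu\nabla^2F(x)\succeq\frac{1-2\epsilon}{1-\epsilon}\,\mu\nabla^2F(x)\succeq(1-2\epsilon)B-o(1)I.$$
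Thus (24) cannot fail for arbitrarily small $\eta$.

(b) Fix $t>0$ with $T=I-t\nabla^2f(\bar x)\succ0$. The stationary points are the fixed points of
$$x\mapsto x^+=x_{\mu F}\big(x-t\nabla f(x)+tv\big).$$
We have $\Pi(\bar x+t\bar y)=\bar x$. By Lemma 3(b), $(x^+,\mu\nabla F(x^+))\to(\bar x,\bar y)$ as $(x,\mu,v)\to(\bar x,0,0)$. Near this limit, (24) gives $I+t\mu\nabla^2F(x^+)\succeq T+t\eta I/2$. The derivative of the map is
$$\big(I+t\mu\nabla^2F(x^+)\big)^{-1}\big(I-t\nabla^2f(x)\big).$$
Hence, in the norm $|T^{1/2}\cdot|$, the map is a contraction on a small ball about $\bar x$, uniformly for small $(\mu,v)$. It moves the center by $o(1)$ as $(\mu,v)\to0$. Banach's fixed point theorem and (24) prove the claim.

(c) We argue as in [5, Lemma 3]. For a direction $(h_0,h)$ put $\xi=(\nabla f(x)^Th-h_0)/\mu$ and $z=\nabla^2f[h]/\mu$. Then
$$D\Psi=\xi+DF[h],\qquad D^2\Psi=\xi^2+z+\|h\|_x^2,\qquad D^3\Psi=2\xi^3+3\xi z+D^3F[h].$$
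By (24), $z\ge-(1-\epsilon)\|h\|_x^2$. It follows that $D^2\Psi\ge\xi^2+\epsilon\|h\|_x^2$ and $|z|\le D^2\Psi/\epsilon$. These bounds give the first inequality, and the Cauchy–Schwarz inequality gives the second. ■

## 6 Discussion

A universal barrier for nonconvex objectives exists once a positive margin is prescribed. Its parameter, and the constants in Theorem 3(c), then depend only on the dimension and the margin. Without a prescribed margin, no barrier has the uniform property (3), even for one fixed spectrahedron in $\mathbb R^3$. In dimension three the best worst-case parameter thus grows between $\epsilon^{-1/2}$ and a fixed power of $1/\epsilon$. We have not determined the exact exponent, and the one produced by our proof is large.

The results are local, like those of [5]. The number $\eta$ in Theorem 3 depends on $K$, $F$ and $f$, and we do not address how to find a starting point or how to evaluate $F$ efficiently. The uniformity in (3) concerns the objective, while $K$ stays fixed. Theorem 1 uses this uniformity. It leaves open whether one barrier can retain all curvature along the central path of each objective taken separately.
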